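# Where a Square Exponential Gaussian Process Can Be Given General Boundary Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian process can be conditioned on boundary values that lie in its reproducing kernel Hilbert space, and it has been suggested that this restriction is harmless for universal kernels. We show that for the square exponential kernel the answer is decided by the shape of the domain. A bounded planar domain accepts all real-analytic boundary data if and only if it is an ellipse, a rectangle, a non-obtuse triangle, or a right parabolic segment. On these four shapes two derivatives suffice, and the spectral approximation of the conditional mean converges faster than any power for smooth data. On every other shape, every consistent linear approximation diverges for some analytic datum. In all dimensions, the only strictly convex examples are ellipsoids, and the only convex polytopes are those without an obtuse dihedral angle. Within each class we also determine when the conditional law depends continuously on the data.

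## 1 Introduction

The output of a simulator is often known on the whole boundary $T_0$ of its input region $T$. One way to use this knowledge is to design a covariance that vanishes there [Ding et al., 2019; Lange-Hegermann and Robertz, 2022]. Another is to keep a standard prior and condition it. Nicholson et al. [2022] take the second route. If the boundary function $g$ is the restriction of an element $f$ of the reproducing kernel Hilbert space (RKHS), the conditional mean of a centered process is an orthogonal projection $Qf$. They note that few functions meet this requirement. Guided by experiments on an interval and a square, they suggest that it matters little when the kernel is universal.

General theory does not settle this. Steinwart [2024] proves that finite-dimensional conditioning converges for almost every $g$ under the prior, which says nothing about a $g$ prescribed by the modeller. LaGatta [2013] shows that the conditional law is weakly continuous in $g$ exactly when $Q$ is bounded in the supremum norm. Winkle [2026] shows that this can fail for the square exponential kernel on an interval, and obtains $L^2$ criteria for observations on a subgroup. We know of no earlier classification of the domains whose boundary data can be prescribed freely.

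We give such a classification for the square exponential kernel.

| Class of domains | All analytic data accepted | All continuous data accepted |
|---|---|---|
| All bounded planar domains | ellipses, rectangles, non-obtuse triangles, right parabolic segments | ellipses, rectangles |
| Strictly convex bodies in $\mathbb R^d$ | ellipsoids | ellipsoids |
| Convex polytopes in $\mathbb R^d$ | those with no obtuse dihedral angle | boxes |

The square is therefore an exceptional test case. Conditioning on general data fails for an annulus, for a regular pentagon, and for a square sheared by an arbitrarily small amount.

To see why geometry enters, let $T$ be the ellipse $x_1^2/a^2+x_2^2/b^2\le1$. Apart from the factor $e^{-|x|^2/2}$, the conditional mean is a superposition $u$ of exponentials $e^{x\cdot y}$ with $y\in T_0$. It therefore satisfies
$$a^{-2}\partial_1^2u+b^{-2}\partial_2^2u=u,$$
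and conditioning amounts to a well-posed Dirichlet problem. In general, a boundary contained in $\{P=0\}$ leads to the equation $P(D)u=0$, so the domain selects its own differential operator.

This observation is the decomposition of Fischer [1917] and Newman and Shapiro [1966]. The resulting rigidity question resembles the conjecture of Khavinson and Shapiro [1992]. There, however, the operator is always the Laplacian, and the issue is whether solutions are entire. Here the issue is whether the problem is well posed at all.

Section 2 states the main theorem and collects tools. Section 3 derives the restrictions on the domain, and Section 4 constructs the conditional mean on the domains that remain. Section 5 treats continuity in the data, and Section 6 gives the consequences for computation.

## 2 Preliminaries

### 2.1 Accepting Boundary Data

Throughout, $d\ge2$ and $T\subset\mathbb R^d$ is a compact set equal to the closure of its nonempty, connected interior $\Omega$. We put $T_0=\partial T$ and assume nothing about its regularity. The kernel is $k(x,y)=e^{-|x-y|^2/2}$. Other length scales, including anisotropic ones, reduce to this by a linear change of variables.

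Let $\mathcal H$ be the complex RKHS of $k$, whose elements are entire functions. Let $Q$ be the orthogonal projection onto the closed span of $\{k_y:y\in T_0\}$, so that $Qf=f$ on $T_0$. We write $\|f\|_E=\sup_E|f|$, and $\|f\|$ for the Hilbert norm. Constants $C,c>0$ may change from line to line.

**Definition 2.1.** The domain $T$ *accepts analytic data* if for each $x\in\Omega$ and each bounded neighborhood $W\subset\mathbb C^d$ of $T_0$ there is a $C$ with
$$|Qf(x)|\le C\|f\|_W\qquad(f\in\mathcal H).$$
It *accepts continuous data* if $\|Qf\|_T\le C\|f\|_{T_0}$ for all $f\in\mathcal H$.

The first property asks only that the conditional mean at each point extend continuously to real-analytic data. The second implies the first, and is equivalent to weak continuity of the conditional law [LaGatta, 2013]. The conditional covariance does not involve the data.

A *right parabolic segment* is a set congruent to $\{(t,y):y^2\le pt,\ t\le h\}$ with $p,h>0$.

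**Theorem 2.2.** *If $T$ accepts analytic data, then $T_0$ lies in an algebraic hypersurface. Moreover:*

1. *For $d=2$, $T$ accepts analytic data if and only if it is a filled ellipse, a rectangle, a non-obtuse triangle, or a right parabolic segment. In all four cases $\|Qf\|_T\le C\|f\|_{C^2(T_0)}$, with derivatives taken along each side. Exactly the first two accept continuous data.*
2. *A strictly convex $T$ accepts analytic data if and only if it is an ellipsoid, and it then accepts continuous data.*
3. *A convex polytope accepts analytic data if and only if it has no obtuse dihedral angle. It accepts continuous data if and only if it is a rectangular box.*

The proof occupies Sections 3–5.

### 2.2 The Fock Space

Multiplication by $e^{z\cdot z/2}$ maps $\mathcal H$ unitarily onto the space $\mathcal F$ of entire functions $f=\sum f_\alpha z^\alpha$ with
$$\|f\|^2=\sum\alpha!\,|f_\alpha|^2=\pi^{-d}\int_{\mathbb C^d}|f|^2e^{-|z|^2}<\infty .$$
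Here the dot product is bilinear, and $k_y$ becomes a multiple of $e^{y\cdot z}$. The multiplier does not affect Definition 2.1, so we work in $\mathcal F$ unless we say otherwise. Since $k$ is invariant under rigid motions, we may choose the origin and axes freely.

For a polynomial $p$, let $\bar p$ have the conjugate coefficients. In any unitary coordinates,
$$|f(z)|\le\|f\|e^{|z|^2/2},\qquad\langle f,p\rangle=\bar p(D)f(0).\tag{1}$$
If $p$ has degree at most $m$ and coefficients bounded by $C^m$, then $\|p\|\le C^mm^{m/2}$. If a polynomial $P$ vanishes on $T_0$, then $Qf\perp z^\alpha P$ for all $\alpha$, and hence
$$\bar P(D)Qf=0.\tag{2}$$
For a real affine function $\ell\not\equiv0$ and an entire $h$,
$$\|h\|\le C_\ell\|\ell h\|.\tag{3}$$
Indeed, a nonconstant $\ell$ may be taken to be $z_1$, and one compares coefficients.

Finally, let $L=\{\nu\cdot x=a\}$ with $|\nu|=1$, and let $\pi_L$ be the orthogonal projection of $\mathbb R^d$ onto $L$, extended affinely to $\mathbb C^d$. The projection of $\mathcal F$ onto the closed span of $\{e^{y\cdot z}:y\in L\}$ is
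$$E_Lf(z)=e^{a(\nu\cdot z-a)}f(\pi_Lz).\tag{4}$$
In $\mathcal H$, the weight in (4) becomes $e^{-|x-\pi_Lx|^2/2}$.

### 2.3 Extremal Functions

Let $\mathcal L$ consist of the plurisubharmonic functions $\psi\le\log^+|z|+O(1)$, together with $-\infty$. Put $V_E=\sup\{\psi\in\mathcal L:\psi\le0\text{ on }E\}$. A star denotes upper semicontinuous regularization. We use the following standard facts [Klimek, 1991; Ransford, 1995].

- For compact $K$, the function $V_K$ is the supremum of $\kappa^{-1}\log|q|$ over polynomials with $\deg q\le\kappa$ and $\|q\|_K\le1$. If $K\subset\mathbb R^d$, it is positive off $K$.
- If $V_K^*=0$ on $K$, then $V_K$ is continuous. This holds for real convex bodies. Removing a pluripolar set from $K$ does not change $V_K^*$.
- Let $\varphi_N$ be plurisubharmonic and locally uniformly bounded above. Then $\varphi=(\limsup\varphi_N)^*$ is plurisubharmonic or $-\infty$, and equals $\limsup\varphi_N$ off a pluripolar set. Also $\limsup\max_K\varphi_N\le\max_K\varphi$ for compact $K$ (Hartogs' lemma).
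- A subharmonic function that is nonpositive on a connected planar set is nonpositive on its closure.

Let $\mathbb T$ be the unit circle. We write $\widetilde K=\{\lambda(1,x):\lambda\in\mathbb T,\ x\in K\}$. This set is circled, so its polynomial hull is determined by homogeneous polynomials.

An *ellipse map* is a map $M(\lambda)=a+b\lambda+\bar b/\lambda$ with $a\in\mathbb R^d$ and $b\in\mathbb C^d$. For fixed $a$ and positive $\rho\ne1$, the value $M(\rho)$ can be prescribed arbitrarily, and it determines $b$.

**Lemma 2.3.** *Let $u_N\in\mathcal F$ satisfy $\log\|u_N\|\le(\kappa/2+o(1))N\log N$, and put $\varphi_N=(\kappa N)^{-1}\log|u_N|$. Suppose that $\limsup\varphi_N(x)\le0$ for every $x\in\Omega$. Then the $\varphi_N$ are locally uniformly bounded above, and $\varphi=(\limsup\varphi_N)^*$ belongs to $\mathcal L$ and satisfies $\varphi\le V_\Omega$.*

*Proof.* By Baire's theorem, $\sup_N\varphi_N\le C$ on some cube $I\subset\Omega$. Given $z$, put $\rho=C_1(1+|z|)$. If $C_1$ is large, the ellipse map with the same center as $I$ and with $M(\rho)=z$ satisfies $M(\mathbb T)\subset I$.

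By (1), $\varphi_N\circ M\le(1+o(1))\log\sqrt N$ on $|\lambda|=\sqrt N$. The three circles theorem gives $\varphi_N(z)\le C+(1+o(1))\log\rho$, locally uniformly in $z$. Thus $\varphi\in\mathcal L$. On each cube in $\Omega$ we have $\varphi\le0$ off a pluripolar set, and hence on the whole cube. ∎

If $T$ accepts analytic data, the lemma applies to
$$u_N=Q(q^NS^{b}),\qquad \deg q\le\kappa,\quad\|q\|_{T_0}\le1,\quad b=o(N),\tag{5}$$
for any fixed polynomial $S$. This is because $|q|\le e^{\epsilon}$ on a sufficiently small neighborhood of $T_0$.

## 3 Deriving the Shape of the Domain

Throughout this section $T$ accepts analytic data. Let $Z\subset\mathbb C^d$ be the common zero set of all entire functions that vanish on $T_0$.

### 3.1 Algebraic Boundaries

**Proposition 3.1.** *The set $Z$ is the zero set of a real square-free polynomial $P$, and $Z\cap\Omega=\emptyset$. Each irreducible component of $Z$ meets $T_0$ in a set of positive $(d-1)$-dimensional measure. The function $V_T$ is continuous and equals $V_\Omega$, and*
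$$V_{T_0}=V_T\quad\text{on }Z.\tag{6}$$

*Proof.* Take $S=1$ in (5). Since $u_N=q^N$ on $Z$, Lemma 2.3 gives $V_{T_0}\le V_\Omega$ on $Z$. On $\Omega$ we have $V_\Omega=0<V_{T_0}$, so $Z\cap\Omega=\emptyset$. In particular, some entire $F\not\equiv0$ vanishes on $T_0$.

Only finitely many irreducible components of $\{F=0\}$ meet $T_0$. Keep those that meet it in positive $(d-1)$-dimensional measure. The real points of a proper analytic subset of such a component have dimension at most $d-2$, so every kept component lies in $Z$. The set $T_0$ disconnects every ball centered on it, and so has positive measure in that ball. Hence the kept components cover $T_0$. Their union is the zero set of an entire function, so it equals $Z$.

Algebraicity is now a form of the criterion of Sadullaev [1982], which we verify by Siegel's counting argument. Around each point of $T_0$, choose linear coordinates and a polydisc $\Delta'\times\Delta''$ in which $Z$ is defined by a reduced Weierstrass polynomial of degree $r$. On this part of $Z$, a polynomial $q$ of degree at most $\kappa$ equals $\sum_{j<r}a_j(z')z_d^j$, with holomorphic $a_j$ depending linearly on $q$.

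Since $V_{T_0}\le V_\Omega$ on $Z$, we have $|q|\le C^\kappa\|q\|_{T_0}$ there. Cramer's rule gives the same bound for $a_j$ times the discriminant. Division by a fixed nonzero holomorphic function is continuous, so $|a_j|\le C^\kappa\|q\|_{T_0}$ on $\frac12\Delta'$. If all the $a_j$ vanish to order $l$ at the center, then
$$|q|\le C^\kappa2^{-l}\|q\|_{T_0}\quad\text{on }Z\cap(\tfrac14\Delta'\times\Delta'').$$

Cover $T_0$ by finitely many of these smaller sets, and let $l$ be a large multiple of $\kappa$. Then $O(\kappa^{d-1})$ linear conditions force $q=0$ on $T_0$. For large $\kappa$ some nonzero $q$ satisfies them. So $Z$ is a union of components of an algebraic hypersurface. It is invariant under conjugation, so $P$ can be chosen real.

Now $\Omega$ is a component of $\mathbb R^d\setminus Z$, and is therefore semialgebraic. By the curve selection lemma, each point of $T_0$ is $\gamma(0)$ for a curve $\gamma$, analytic near $0$, with $\gamma(s)\in\Omega$ for small $s>0$. The subharmonic function $V_\Omega^*\circ\gamma$ vanishes for such $s$, and hence at $0$. Thus $V_\Omega^*=0$ on $T$, so $V_\Omega=V_T$ is continuous. Since $V_T\le V_{T_0}$, (6) follows. ∎

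### 3.2 Strictly Convex Domains

The extremal function of a convex body is governed by inscribed ellipses [Burns et al., 2014]. We show that (6) forces such ellipses into the boundary.

**Proposition 3.2.** *If $T$ is strictly convex, then it is an ellipsoid.*

*Proof.* Fix $z\in Z\setminus T_0$, and put $\rho=e^{-V_{T_0}(z)}\in(0,1)$.

*Step 1: an ellipse through $z$.* The point $\rho(1,z)$ lies in the polynomial hull of $\widetilde T_0$, so it has a representing probability measure on $\widetilde T_0$. Thus there is a random pair $(\lambda,X)\in\mathbb T\times T_0$ with
$$\mathbb E[\lambda^jq(X)]=\rho^jq(z)\qquad(j\ge\deg q).\tag{7}$$
Taking $q=1$ shows that $\lambda$ has the Poisson density $(1-\rho^2)/|\lambda-\rho|^2$.

For real $q$ of degree $\kappa$, put $M_q(\lambda)=\mathbb E[q(X)\mid\lambda]$. On $\mathbb T$ we have $|\lambda-\rho|^2=(\lambda-\rho)(1/\lambda-\rho)$. So (7) gives $\mathbb E[\lambda^j|\lambda-\rho|^2q(X)]=0$ for $j>\kappa$. Since $M_q$ is real, it is a Laurent polynomial of degree at most $\kappa$. Then (7) with $j=\kappa$ gives $M_q(\rho)=q(z)$.

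In particular, $M=\mathbb E[X\mid\lambda]$ is an ellipse map with $M(\mathbb T)\subset T$ and $M(\rho)=z$. The conditional variance $v=M_{x\cdot x}-M\cdot M$ is a Laurent polynomial of degree at most two. It is nonnegative on $\mathbb T$ and vanishes at $\rho$.

*Step 2: $M(\lambda)\in T_0$ for at least two $\lambda\in\mathbb T$.* Suppose not. If there is exactly one such $\lambda_0$, fix $x_0\in\Omega$ and add to $M$ the term
$$\epsilon(\lambda-\rho)(1/\lambda-\rho)\,(x_0-M(\lambda_0)).$$
By convexity, for small $\epsilon>0$ the new map sends $\mathbb T$ into $\Omega$. In either case, then, some ellipse map sends $\mathbb T$ into $\Omega$ and $\rho$ to $z$.

A nearby ellipse map $M'$ sends $\mathbb T$ into $\Omega$ and some $\rho'\in(\rho,1)$ to $z$. The maximum principle for $V_T(M'(\lambda))+\log|\lambda|$ in the unit disc gives $V_T(z)\le-\log\rho'<V_{T_0}(z)$. This contradicts (6).

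*Step 3: the ellipse lies in $T_0$.* If $M(\lambda_0)\in T_0$, then $M(\lambda_0)$ is an extreme point of $T$. Any weak limit of the conditional laws of $X$ as $\lambda\to\lambda_0$ has this barycenter, and is therefore a point mass. So $v(\lambda_0)=0$.

The polynomial $\lambda^2v$ has degree at most four, two double zeros on $\mathbb T$, and a zero at $\rho$. Hence $v\equiv0$, so $X=M(\lambda)$ and $\Gamma=M(\mathbb T)\subset T_0$. Now $\Gamma$ is not a point, since $z\notin T_0$. It is not a segment, by strict convexity. So it is a proper ellipse, $z$ is not real, and $z$ and $\bar z$ lie on the complexification of $\Gamma$. The section of $T$ by the plane of $\Gamma$ is the region bounded by $\Gamma$.

*Step 4: the degree of $P$.* Suppose the complexification of a real line through $\Omega$ contains $z$. It then contains $\bar z$, so the line lies in the plane of $\Gamma$ and crosses $\Gamma$. This gives more than two points on a line and a nondegenerate conic, which is impossible.

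Thus every such complexified line meets $Z$ only in its two points on $T_0$. These lines are Zariski dense among complex lines, so $\deg P=2$. The real zero set of $P$ is $T_0$, which is therefore an ellipsoid. ∎

### 3.3 Planar Domains

Let $d=2$. Identity (6) is affinely invariant, so it cannot detect angles. For that we use the orthogonality of $Q$.

Call a unit vector $\tau\in\mathbb C^2$ a *direction* of $Z$ if $|\bar\tau\cdot z|/|z|\to1$ along some sequence $z\to\infty$ in $Z$. Choose unitary coordinates $(w_1,w_2)$ with $w_1=\bar\tau\cdot z$. Let
$$G_\tau(w_1)=\log|w_1|-\log c_\tau+o(1)$$
be the Green function with pole at infinity of the planar continuum $w_1(T)$.

**Lemma 3.3.** *Let $\deg q\le\kappa$ and $\|q\|_{T_0}\le1$. Then the coefficient $A$ of $w_1^\kappa$ in $q$ satisfies $|A|\le c_\tau^{-\kappa}$.*

*Proof.* Assume $A\ne0$. Up to a constant factor, $P=w_2^rS-R$. Here $r\ge1$, the polynomial $S$ is homogeneous of degree $s$ with $S(1,0)=1$, and $\deg R<r+s$. Define $u_N$ by (5) with $b=\lfloor N/\sqrt{\log N}\rfloor$. This choice gives $C^b=e^{o(N)}$ and $C^NN^{-b}\to0$ for every $C$. Put
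$$v_N=N^{-sb}\,\bar S(D)^bu_N .$$

We use Cauchy's estimate in the following form. If $B$ has degree at most $j$ and the moduli of its coefficients sum to $\beta$, then $|B(D)u(z)|$ is at most $\beta(j/\delta)^j$ times the supremum of $|u|$ on the polydisc of radius $\delta\le1$ about $z$. With Lemma 2.3, this shows that $|v_N|\le C^N$ on compact sets, and that $\psi=(\limsup(\kappa N)^{-1}\log|v_N|)^*$ lies in $\mathcal L$.

*Step 1: $\psi\le G_\tau(w_1)$.* By (2), $\partial_2^r\bar S(D)u_N=\bar R(D)u_N$. For $i\le rb$ and $j=\lfloor i/r\rfloor$, it follows that
$$\partial_2^iv_N=N^{-sb}\,\partial_2^{\,i-rj}\bar S(D)^{b-j}\bar R(D)^ju_N .$$
The operator on the right has order at most $sb+i-j$. Taking $i=rb$ gives, on compact sets,
$$|\partial_2^{rb}v_N|\le C^NN^{rb-b}.\tag{8}$$

Fix $x\in\Omega$ and $\epsilon>0$. By Hartogs' lemma, $|u_N|\le e^{\epsilon N}$ on a complex neighborhood of $x$ for large $N$. On a smaller neighborhood we get $|\partial_2^iv_N|\le e^{2\epsilon N}N^{1+i(1-1/r)}$ for $i<rb$. For $w$ in that neighborhood and bounded $t\in\mathbb C$, Taylor's formula and (8) give
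$$|v_N(w_1,w_2+t)|\le e^{2\epsilon N}N\exp(|t|N^{1-1/r})+C^NN^{-b}e^{N|t|}.$$
Hence $\psi\le0$ on $w_1(\Omega)\times\mathbb C$. Since $w_1(\Omega)$ is connected, $\psi\le0$ on $w_1(T)\times\mathbb C$, which proves the claim.

*Step 2: an upper bound for $\|u_N\|$.* Write $q^N=\sum a_\alpha w^\alpha$. Since $Q$ is an orthogonal projection, (1) gives
$$\|u_N\|^2=\langle u_N,q^NS^b\rangle=N^{sb}\sum_\alpha\bar a_\alpha\,\partial^\alpha v_N(0).$$
The terms with $|\alpha|\le\kappa N-b$ are at most $C^NN^{\kappa N-b}$, by Cauchy's estimate. By (8), so are those with $\alpha_2\ge rb$. All of these are smaller than $(\kappa N)!$ by more than any exponential factor.

In the remaining terms, $\alpha_1=\kappa N-o(N)$. Apply Cauchy's estimate on the torus $|w_1|=\varrho$, $|w_2|=1$, with $\varrho$ large in terms of $\epsilon$. Step 1 and Hartogs' lemma give, for large $N$,
$$|a_\alpha|\le(|A|+\epsilon)^N,\qquad|\partial^\alpha v_N(0)|\le(\kappa N)!\,(c_\tau^{-\kappa}+\epsilon)^N.$$
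Therefore
$$\|u_N\|^2\le N^{sb}(\kappa N)!\,\bigl(|A|c_\tau^{-\kappa}\bigr)^Ne^{o(N)}.$$

*Step 3: a lower bound.* Let $z\to\infty$ in $Z$ in the direction $\tau$, and take $N=\lfloor|z|^2/\kappa\rfloor$. Since $u_N=q^NS^b$ on $Z$, (1) and Stirling's formula give
$$\|u_N\|^2\ge|q(z)|^{2N}|S(z)|^{2b}e^{-|z|^2}=N^{sb}(\kappa N)!\,|A|^{2N}e^{o(N)}.$$
Comparing the two bounds proves the lemma. ∎

**Lemma 3.4.** *We have $V_T\ge G_\tau\circ w_1$, and the difference tends to zero as $z\to\infty$ in the direction $\tau$.*

*Proof.* The inequality holds by the definition of $V_T$. By Lemma 3.3, the point $(0,c_\tau\tau)$ lies in the polynomial hull of $\widetilde T$.

Fix $\epsilon>0$. Since $V_T$ is continuous, there is a $\delta>0$ with the following property: a homogeneous polynomial $h$ of any degree $\kappa$ with $\|h\|_{\widetilde T}\le1$ is bounded by $e^{\epsilon\kappa}$ within distance $\delta$ of $\widetilde T$. Applying the hull property to translates of $h$ gives the same bound within distance $\delta$ of $(0,c_\tau\tau)$.

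That ball eventually contains a unimodular multiple of $c_\tau(1,z)/|z|$. Hence $V_T(z)\le\log|z|-\log c_\tau+\epsilon$. ∎

**Proposition 3.5.** *$T$ is an ellipse, a rectangle, a non-obtuse triangle, or a right parabolic segment.*

*Proof.* Let $Y=\{P_Y=0\}$ be an irreducible component of $Z$, and put $K=Y\cap T_0$. Sadullaev [1982] proved that the extremal function of a nonpolar compact subset $K$ of an irreducible algebraic curve is harmonic at the regular points of the curve outside $K$. See also Harvey and Lawson [2006, Theorem 7.2].

Testing with $q^NP/P_Y$ shows that $V_K=V_{T_0}$ at the points of $Y$ that lie on no other component. By (6), $V_T$ is thus harmonic on $Y\setminus K$ away from a finite set. We pass to the normalization of $Y$, where this finite set is removable.

Let $U$ be a connected component of the complement of the preimage of $K$. On $U$ the function $V_T$ is positive and harmonic, and it vanishes on $\partial U$. So $U$ is unbounded, and it contains an end of the curve, with some direction $\tau$.

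By Lemma 3.4, the subharmonic function $G_\tau\circ w_1-V_T\le0$ extends across this end with value zero. The maximum principle gives
$$V_T=G_\tau\circ w_1\quad\text{on }U.\tag{9}$$
If another end of $U$ has direction $\tau'$, then (9) holds for $\tau'$ too. Comparing the two identities at both ends gives
$$|\bar\tau\cdot\tau'|/c_\tau=1/c_{\tau'},\qquad|\bar\tau\cdot\tau'|/c_{\tau'}=1/c_\tau.$$
So $|\bar\tau\cdot\tau'|=1$, and $w_2=o(w_1)$ at every end of $U$.

By (9), $w_1$ is a proper map from $U$ to $\Sigma=\{G_\tau>0\}$, and hence a finite branched covering. Its fibers approach $K\subset\mathbb R^2$ as $w_1\to\partial\Sigma$.

*Case 1: $\tau$ is not a multiple of a real vector.* Then $w_1:\mathbb R^2\to\mathbb C$ is bijective. Let $\chi$ map $\{|\lambda|>1\}$ conformally onto $\Sigma$, fixing infinity. Let $M(\lambda)\in\mathbb C^2$ be the average of the fiber over $\chi(\lambda)$.

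This map is holomorphic and $O(\lambda)$, and its imaginary part tends to zero at $\mathbb T$. By reflection it is an ellipse map. Since $\chi=w_1\circ M$, the curve $\Gamma=M(\mathbb T)$ is an ellipse enclosing $\Omega$, with $w_1(\Gamma)=\partial\Sigma$. Every point of $\partial\Sigma$ lies in $w_1(K)$, so $\Gamma\subset K$. Thus $Y$ is the complexification of $\Gamma$.

*Case 2: $\tau$ is real, after a change of phase.* Use real orthonormal coordinates $(t,y)$ with $t=w_1$, and write $w_1(T)=[\alpha,\beta]$. Let $y_1(t),\dots,y_r(t)$ be the second coordinates of the fiber over $t$ in the union of $U$ and its complex conjugate.

Their $j$th elementary symmetric function is holomorphic off $[\alpha,\beta]$ and is $o(|t|^j)$. Its imaginary part tends to zero on the whole real axis. By reflection it is a polynomial of degree less than $j$. Hence $Y=\{\prod_i(y-y_i(t))=0\}$. For $t\in[\alpha,\beta]$, all $r$ roots give points of $T_0$, and they are distinct for all but finitely many $t$.

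Taken in order, these roots form continuous graphs crossing the strip $\alpha\le t\le\beta$. The connected set $\Omega$ avoids the graphs, but its closure contains all of them. So $r\le2$, and if $r=2$ then $\Omega$ lies between the two graphs. The degree bounds and irreducibility leave two possibilities:

- $Y$ is a line, $\Omega$ lies on one side of it, and the orthogonal projection of $T$ onto it is contained in $T_0$.
- $Y$ is a parabola with axis parallel to $\tau$, $\Omega$ lies inside it, and both of its arcs over $[\alpha,\beta]$ are contained in $T_0$.

*Conclusion.* In every case the real locus of $Y$ bounds an open convex set containing $\Omega$. The intersection of these sets avoids $T_0$, so it equals $\Omega$. Thus $T$ is convex.

If an ellipse occurs, it bounds $T$. If a parabola occurs, $T$ is the part of the region inside it that lies over $[\alpha,\beta]$. This part contains the vertex, since otherwise its shorter straight side would violate the projection property. If only lines occur, the projection property excludes obtuse angles, and $T$ is a rectangle or a non-obtuse triangle. ∎

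### 3.4 Polytopes

Let $T=\bigcap_{i\le n}\{\ell_i\ge0\}$ be a convex polytope, with facets $F_i\subset L_i=\{\ell_i=0\}$, unit normals $\nu_i=\nabla\ell_i$, and projections $\pi_i=\pi_{L_i}$. We have
$$\ell_j(\pi_ix)=\ell_j(x)-(\nu_i\cdot\nu_j)\ell_i(x),$$
and $F_i$ is cut out of $L_i$ by the adjacent facets. So $T$ has no obtuse dihedral angle exactly when $\pi_iT=F_i$ for every $i$.

**Proposition 3.6.** *If $T$ is a convex polytope, then it has no obtuse dihedral angle.*

*Proof.* Fix a facet $F\subset L=\{z_d=0\}$, and put $F'=\pi_LT\supset F$. Write $P=z_dS$. Let $\mathcal P_m$ be the space of polynomials of degree at most $m$ in $z'=(z_1,\dots,z_{d-1})$, and let $n_m$ be its dimension.

For $p\in\mathcal P_m$ put $Bp=S(D)Q(Sp)$. By (2), this function depends only on $z'$. Let $B_mp$ be its Taylor polynomial of degree $m$. By (1) and (3),
$$\langle B_mp,p\rangle=\|Q(Sp)\|^2\ge\|E_L(Sp)\|^2\ge c\|p\|^2.$$
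So $\det B_m\ge c^{n_m}$.

Now let $p_m\in\mathcal P_m$ be any sequence with $\|p_m\|_{L^2(F)}\le1$. Nikolskii's inequality gives $|p_m|\le Cm^Ce^{mV_F}$. So $|p_m|\le Ce^{\epsilon m}$ on $W\cap\{z_d=0\}$, if $W$ is a sufficiently small convex neighborhood of $T$ in $\mathbb C^d$.

By Cartan's extension theorem and the open mapping theorem, some holomorphic function $p_m+z_dh$ is bounded by $Ce^{\epsilon m}$ on a smaller, fixed neighborhood of $T$. By polynomial approximation on $W$, we may take $h$ to be a polynomial. As $Q(Sz_dh)=0$, Lemma 2.3 applies to $Q(Sp_m)$, with $\kappa=1$.

The sequence was arbitrary. So, uniformly on the unit ball of $L^2(F)$ in $\mathcal P_m$,
$$\|Bp\|_{F'}\le e^{o(m)},\qquad\|Bp\|_{\{|z'|\le R\}}\le(CR)^m,$$
for each fixed $R\ge1$ and all large $m$. The homogeneous part of $Bp$ of degree $j$ is therefore at most $(CR)^m(C/R)^j$ on $F'$.

Regard $B_m$ as a map from $\mathcal P_m$ with the norm of $L^2(F)$ to $\mathcal P_m$ with the norm of $L^2(F')$. Its norm is at most $C^m$. Given $\epsilon>0$, a large $R$ shows that the parts of $Bp$ of degree above $(1+\epsilon)m$ sum to at most $1$ on $F'$. The parts with degree in $(m,(1+\epsilon)m]$ vanish for $p$ in a subspace of codimension at most $C\epsilon n_m$. On that subspace $B_m$ has norm at most $e^{o(m)}$.

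Since $\epsilon$ is arbitrary, the product of the singular values of $B_m$ is at most $e^{o(mn_m)}$. The bound on $\det B_m$ then gives the same estimate for the identity map between these two normed spaces.

All singular values of this identity map are at least $1$. Suppose $F'\ne F$. Choose an affine $q$ with $|q|\le1$ on $F$ and $q\ge1+2\eta>1$ on a ball in $F'$. Let $j=\lfloor\delta m\rfloor$. On the subspace $q^{m-j}\mathcal P_j$, the identity expands norms by at least $(1+2\eta)^{m-j}C^{-j}$, which exceeds $(1+\eta)^m$ if $\delta$ is small. A fixed proportion of its singular values then exceed $(1+\eta)^m$, a contradiction. ∎

## 4 Constructing the Conditional Mean

We turn to sufficiency. Convergence in the RKHS implies locally uniform convergence of all derivatives. So to bound $Qf$ in terms of its boundary values, it is enough to treat real finite combinations $u$ of kernel sections centered on $T_0$.

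### 4.1 Ellipsoids and Their Products

**Proposition 4.1.** *An orthogonal product of ellipsoids and intervals accepts continuous data.*

*Proof.* For the ellipsoid or interval $\sum x_i^2/a_i^2\le1$, equation (2) reads $\sum a_i^{-2}\partial_i^2u=u$. The maximum principle gives $\|u\|_T\le\|u\|_{T_0}$.

For a product $T_1\times\dots\times T_r$, let $Q_i$ be the projection for $\partial T_i$, acting on the $i$th group of variables. The other factors have interior, so $Q_i$ is the projection for the face $T_1\times\dots\times\partial T_i\times\dots\times T_r$. The $Q_i$ commute, and hence $I-Q=\prod_i(I-Q_i)$. Expand this product and use $\|Q_if\|_T\le\|f\|_{T_0}$. ∎

For a box, this formula is a Boolean sum of the kind used in the blending interpolation of Gordon [1971].

### 4.2 Triangles and Parabolic Segments

**Proposition 4.2.** *On a non-obtuse triangle, $\|Qf\|_T\le C\|f\|_{C^2(T_0)}$.*

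*Proof.* We work in $\mathcal H$. Let the sides be $F_1,F_2,F_3$, with lengths $|F_i|$ and angles $\theta_{ij}$. Since $\pi_iT=F_i$, for $\phi\in X=\bigoplus_iC^2(F_i)$ we may define
$$U\phi(x)=\sum_ie^{-|x-\pi_ix|^2/2}\phi_i(\pi_ix),\qquad x\in T.$$
By (4), every $u$ has this form. Write the boundary trace of $U\phi$ as $(I+A)\phi$, where $A$ collects on each side the terms from the other two.

Along $F_i$, the map $\pi_j$ has slope $\pm\cos\theta_{ij}$. Also $\sum_{j\ne i}|F_j|\cos\theta_{ij}=|F_i|$. The seminorm $[\phi]=\max_i\|\phi_i''\|_{F_i}/|F_i|$ therefore satisfies
$$[A\phi]\le\bigl(\max_{i\ne j}\cos\theta_{ij}\bigr)[\phi]+C\|\phi\|_{C^1}.$$
The first coefficient is less than one, and $C^2$ embeds compactly in $C^1$. So $I+sA$ has closed range and finite-dimensional kernel for $0\le s\le1$. By continuity of the index, $I+A$ has index zero.

Its range lies in the subspace $X_0$ of triples that agree at the vertices, which has codimension three. Being closed, the range contains the trace of every $Qf$, and so of every $f\in\mathcal H$. These traces are dense in $X_0$, because every continuous piecewise polynomial on $T_0$ is the trace of a polynomial. Hence the range is $X_0$, and the kernel has dimension three.

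Each vertex $a\in F_i\cap F_j$ supplies a kernel element, with $\phi_i=k_a$, $\phi_j=-k_a$, and third component zero. These three elements are independent and satisfy $U\phi=0$. So $U$ vanishes on the kernel, and $\|U\phi\|_T\le C\|(I+A)\phi\|_X$. ∎

**Proposition 4.3.** *On a right parabolic segment, $\|Qf\|_T\le C\|f\|_{C^1(T_0)}$.*

*Proof.* We work in $\mathcal F$, with $T=\{y^2\le pt,\ t\le h\}$. Separating the sections centered on the arc from those centered on the straight side gives
$$u=v+e^{h(t-h)}\phi(y),\qquad p\,\partial_tv=\partial_y^2v.\tag{10}$$
The sections at the two corners are of both types, so we may arrange that $v=0$ at both corners.

For $(t,y)$ on the arc, put $\Lambda v=v(t,y)-e^{h(t-h)}v(h,y)$. Then $\Lambda v=\Lambda u$. The points $(t,y)$ and $(h,y)$ lie within arc length $C(h-t)$ of the same corner. So $|\Lambda v|\le\beta(h-t)$ with $\beta=C\|u\|_{C^1(T_0)}$, and we may assume $\beta>0$.

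Choose $C_0$ so that $v_0=C_0-2t-py^2\ge0$ on $T$. This function solves the same heat equation, and $\Lambda v_0\ge2(h-t)$.

Suppose that $w=\pm v-\beta v_0$ has a positive maximum on $T$. By the maximum principle, the maximum is attained on the arc, and it is not attained at a corner. At that point $\Lambda w\ge0$. But $\Lambda w\le-\beta(h-t)<0$ there. This contradiction shows that $|v|\le\beta v_0$. Finally, $\phi=u-v$ on the straight side. ∎

### 4.3 Polytopes

We approximate $Q$ by a polynomial of low degree in the projections $E_i=E_{L_i}$. Measuring an operator by its smallest monic polynomials is an idea of Halmos [1971].

Call a compact set $\Sigma\subset[0,n]$ *sparse* if there is an $\eta\in(0,1)$ with the following property. For every large $j$, some monic polynomial of degree $j$ with roots in $[0,n]$ is bounded by $\exp(-j^{1+\eta})$ on $\Sigma$. Multiplying polynomials shows that finite unions of sparse sets are sparse.

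**Lemma 4.4.** *For each $J\subset\{1,\dots,n\}$, the spectrum of $A_J=\sum_{i\in J}E_i$ is sparse.*

*Proof.* We use induction on $|J|$, the empty set being trivial. By (4), $A_J$ acts only on the variables in the span of $\{\nu_i:i\in J\}$. We may therefore assume that these normals span the space.

Choose a polynomial $r$ of degree $j$, as in the definition, that is bounded by $\delta=\exp(-j^{1+\eta})$ on the spectra of all $A_{J'}$ with $J'\subsetneq J$. Expand $r(A_J)$ into words in the $E_i$. The moduli of the coefficients sum to at most $C^j$. Let $R$ be the sum of the terms that use every letter of $J$. By inclusion and exclusion,
$$R=\sum_{J'\subset J}(-1)^{|J\setminus J'|}r(A_{J'}),\qquad\text{so}\qquad\|r(A_J)-R\|\le2^n\delta.$$

By (4), each word in $R$ has the form $f\mapsto e^{a\cdot z+b}f(Bz+t)$, with $|a|,|t|\le Cj$ and $|b|\le Cj^2$. The matrix $B$ is a product of at most $j$ orthogonal projections.

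For a real unit vector $v$, the squared lengths of the steps between its successive projections sum to $1-|Bv|^2$. So all of these projections lie within $\sqrt{j(1-|Bv|^2)}$ of $v$. Each $\nu_i$ is orthogonal to one of them, and the $\nu_i$ span. Hence $\|B\|^2\le1-c/j$. By (1),
$$|Rf(z)|\le\|f\|\exp\Bigl(Cj^3+\bigl(1-\tfrac c{2j}\bigr)\tfrac{|z|^2}2\Bigr).$$

With $\varrho^2=1+c/(4j)$, the function $z\mapsto Rf(\varrho z)$ thus has norm at most $e^{Cj^3}\|f\|$. So the part of $Rf$ of degree above $j^5$ has norm at most $\varrho^{-j^5}e^{Cj^3}\|f\|\le\delta\|f\|$.

It follows that $r(A_J)$ is within $C\delta$ of an operator of rank at most $N=j^{6d}$. Therefore $|r|\le C\delta$ at all but at most $N$ points of the spectrum of $A_J$. Multiply $r^N$ by the linear factors that vanish at those points. The product has degree at most $(j+1)j^{6d}$, and is bounded on the spectrum by $C^N\exp(-j^{6d+1+\eta})$. Multiplying by powers of the variable fills in the intermediate degrees, with a smaller $\eta$. ∎

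**Proposition 4.5.** *A convex polytope with no obtuse dihedral angle accepts analytic data.*

*Proof.* We first show that $\|Qf\|\le C\sum_i\|E_if\|$. Suppose that $f$ vanishes on $L_1,\dots,L_{j-1}$, and take $L_j=\{z_d=0\}$. Then
$$E_jf=h(z')\prod_{i<j}\ell_i(z',0)$$
for an entire $h$. The function $f_j=h(z')\prod_{i<j}\ell_i(z)$ agrees with $f$ on $L_1,\dots,L_j$. Expanding it in powers of $z_d$ and using (3) gives $\|f_j\|\le C\|E_jf\|$.

Starting from any $f$, we subtract such functions successively. This produces a function of norm at most $C\sum_i\|E_if\|$ that agrees with $f$ on $T_0$, which proves the claim.

Put $A=\sum_iE_i$. By the claim, the spectrum of $A$ lies in $\{0\}\cup[\gamma,n]$ for some $\gamma>0$, and $Q$ is its spectral projection for $[\gamma,n]$. Take $r$ of degree $j$ from Lemma 4.4. Move any roots below $\gamma$ to $\gamma$, which does not increase $|r|$ on $[\gamma,n]$. Then $I-r(A)/r(0)$ differs from $Q$ by at most $C^j\exp(-j^{1+\eta})$ in norm.

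This operator is a combination of nonempty words of length at most $j$, with coefficient sum at most $C^j$. Since $\pi_iT=F_i$, formula (4) bounds each word applied to $f$ by $C^j\|f\|_{T_0}$ on $T$. Choose $j=\lceil m^\beta\rceil$ with $1/(1+\eta)<\beta<1$. For large $m$ we obtain
$$\|Qf\|_T\le e^{o(m)}\|f\|_{T_0}+m^{-m}\|f\|.\tag{11}$$

Now let $\|f\|_W\le1$. There are polynomials $p_m$ of degree at most $m$, with coefficients bounded by $C^m$, such that $\|f-p_m\|_{T_0}\le Ce^{-cm}$. The constants depend only on $W$. This is the standard Oka–Weil construction: enclose $T_0$ in a polynomial polyhedron inside $W$, extend $f$ to a polydisc, and truncate the Taylor series.

Applying (11) to $f-p_m$ shows that $Qp_m\to Qf$ uniformly on $T$. Applying it to $p_{m+1}-p_m$ and summing gives $\|Qf\|_T\le C_W$. ∎

## 5 Inexact Boundary Information

Boundary values are seldom known exactly, so it matters whether a uniformly small error has a uniformly small effect. We show that this fails at acute corners.

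**Proposition 5.1.** *Neither a convex polytope with an acute dihedral angle nor a right parabolic segment accepts continuous data.*

*Proof.* Suppose that $\|u\|_T\le C\|u\|_{T_0}$ on the range of $Q$. The inequality passes to uniform limits on $T$. Fix a small $\epsilon>0$, and for a large integer $N$ put
$$\chi(l)=(1-\epsilon|l-N|)_+\cos2\pi l .$$
Then $|\chi(l+1)-\chi(l)|\le\epsilon$ for all $l$. In contrast, $\chi(N+\frac12)$ differs from each of $\chi(N)$ and $\chi(N+1)$ by more than $1$.

*Polytopes.* Let $F_1$ and $F_2$ meet at an angle $\theta<\pi/2$. Put the origin in the relative interior of their common ridge. By (4) and polynomial approximation, the inequality holds for $u=\phi\circ\pi_1-\phi\circ\pi_2$ with any continuous $\phi$.

Let $s(x)$ be the distance from $x$ to $L_1\cap L_2$, and let $x''$ be the projection of $x$ onto that subspace. Take
$$\phi(x)=\beta(x'')\,\chi\bigl(\log s(x)/\log\cos\theta\bigr),$$
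where $\beta$ is continuous with small support and $0\le\beta\le\beta(0)=1$.

On $T$ we have $s(\pi_ix)\ge s(x)\cos\theta$, so for large $N$ the function $u$ vanishes on all other facets. On $F_1\cup F_2$, the ratio $s(\pi_2x)/s(\pi_1x)$ equals $(\cos\theta)^{\pm1}$, so $|u|\le\epsilon$ there. But $u>1$ at the interior point where $x''=0$, $s(\pi_1x)=\cos^N\theta$, and the ratio is $\sqrt{\cos\theta}$. This is a contradiction when $\epsilon<1/C$.

*Parabolic segments.* The kernel sections centered on the arc span a dense subspace of the continuous functions on the arc, and likewise for the straight side. By the maximum principle, the inequality therefore holds for (10) with arbitrary continuous $\phi$ and arbitrary continuous values of $v$ on the arc.

Call $h-t$ the depth, and put $l(s)=\log_2\log(1/s)$. Prescribe $v=\chi(l(s))$ at the arc points of small depth $s$, and $v=0$ on the rest of the arc. Take $\phi=-v(h,\cdot)$, so that $u=0$ on the straight side.

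Let $B$ be a standard Brownian motion. Then $v(t,y)=\mathbb E\,\chi(l(\xi))$, where $\xi$ is the depth at which the path $r\mapsto(t-r,\,y+\sqrt{2/p}\,B_r)$ first meets the arc. Let $(h-s,y)$ be on the arc. Starting from $(h,y)$ or from $(h-s^{\sqrt2},y)$, the distance to the arc is comparable to $s$. The exit time is thus $s^{2+o(1)}$ in probability as $s\to0$. Hence, uniformly in $N$,
$$v(h,y)=\chi(l(s)+1)+o(1),\qquad v(h-s^{\sqrt2},y)=\chi(l(s)+\tfrac12)+o(1).$$

For $s$ bounded away from zero, $v(h,y)\to0$ uniformly as $N\to\infty$. Therefore $\|u\|_{T_0}\le\epsilon+o(1)$. Taking $l(s)=N$ gives $\|u\|_T\ge1$ for large $N$, again a contradiction. ∎

A polytope with no obtuse dihedral angle is an orthogonal product of simplices [Coxeter, 1934]. If it also has no acute dihedral angle, every factor is an interval. Propositions 3.1, 3.2, 3.5, 3.6, 4.1–4.3, 4.5 and 5.1 now prove Theorem 2.2.

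## 6 Numerical Implementation

Let $(\lambda_j,e_j)$ be the Mercer eigenpairs of $k$ for a finite measure with support $T_0$, in decreasing order. Extend each $e_j$ to an element of $\mathcal H$ by its integral equation. The spectral and nugget approximations considered by Nicholson et al. [2022] are
$$\mu_ng=\sum_{j\le n}\langle g,e_j\rangle_{L^2}\,e_j,\qquad\mu^\sigma g=\sum_j\frac{\lambda_j}{\lambda_j+\sigma^2}\langle g,e_j\rangle_{L^2}\,e_j .$$

Call a sequence of bounded linear maps $C(T_0)\to C(T)$ a *consistent scheme* if it converges pointwise to $Qf$ for every $f\in\mathcal H$. Examples are $\mu_n$, the maps $\mu^{\sigma_n}$ with $\sigma_n\to0$, and interpolation at the first $n$ points of a dense sequence in $T_0$.

**Theorem 6.1.**

1. *Suppose that $T$ does not accept analytic data. Then for every consistent scheme there is a $g$, real-analytic near $T_0$, whose approximate conditional means are unbounded at some point of $\Omega$.*
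2. *Let $T$ be one of the four planar shapes, or an orthogonal product of ellipsoids and intervals, with surface measure on $T_0$. For $g\in C^\infty(\mathbb R^d)$, define $Qg$ by continuous extension. Then, for every $a>0$,*
$$\|\mu_ng-Qg\|_T=O(n^{-a}),\qquad\|\mu^\sigma g-Qg\|_T=O\bigl((\log1/\sigma)^{-a}\bigr).$$

*Proof.* For part 1, choose $x$ and $W$ for which Definition 2.1 fails. Suppose the values of the scheme at $x$ were bounded for each bounded holomorphic function on $W$. The uniform boundedness principle and consistency would then give $|Qf(x)|\le C\|f\|_W$. So they are unbounded for some such function, and we take its real or imaginary part on $\mathbb R^d$.

For part 2 we work in $\mathcal H$. Let $\mu$ denote either approximation, with $\sigma^2=\lambda_n$ in the spectral case. Then $\mu$ is an $L^2$ contraction with values in the range of $Q$, and
$$\|\mu g\|\le\sigma^{-1}\|g\|_{L^2},\qquad\|f-\mu f\|_{L^2}\le\sigma\|f\|.$$
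Let $m$ be the largest integer with $m^m\le1/\sigma$. Call a quantity *negligible* if it is $O(m^{-a})$ for every $a$.

By Jackson's theorem, there is a polynomial $p$ of degree at most $m$ such that $f=e^{-|x|^2/2}p$ differs from $g$ negligibly in $C^2$ on a cube containing $T$. Since $\|f\|\le C^mm^{m/2}$, the function $F=\mu g-f$ is negligible in $L^2(T_0)$. Also $\|F\|\le C^mm^m$.

Truncating the Taylor series of $e^{|x|^2/2}F$ at degree $3m$ therefore costs at most $C^mm^m/\sqrt{(3m)!}$ in $C^2(T)$, which is negligible. The inequalities of Markov and Nikolskii on the smooth pieces of $T_0$ lose only powers of $m$. So $F$, and hence $\mu g-g$, is negligible in $C^2(T_0)$. By Propositions 4.1–4.3, $\mu g-Qg=Q(\mu g-g)$ is negligible on $T$.

This gives the rate in $\sigma$. For the rate in $n$, Taylor truncation shows that $\sqrt{\lambda_n}\le C^j/\sqrt{j!}$ whenever $n>\binom{j+d}d$. Hence $m\ge cn^{1/d}$. ∎

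In particular, the spectral method converges for all smooth boundary data on a planar domain if and only if the domain is one of the four shapes.

## 7 Conclusions and Future Directions

For the square exponential kernel, universality does not allow general boundary conditions to be imposed by conditioning. Whether they can be imposed is a property of the domain, and we have determined it for all planar domains, all strictly convex bodies, and all convex polytopes. On the admissible planar domains, membership in the RKHS can be replaced by two derivatives along each side. On the others, no choice of points, truncation level or vanishing nugget, made independently of the data, works for all analytic data.

Three questions remain open. For $d\ge3$, we have not classified the domains that are neither strictly convex nor convex polytopes, although admissible ones must have algebraic boundary. We do not know whether a non-obtuse simplex of dimension three or more accepts all smooth data. It is also natural to ask for the corresponding lists for other analytic kernels, such as the rational quadratic.
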